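# Four Excluded Minors for the Sign-Dependent Scaling of an Interior Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated interior Newton method of Coleman and Liu for quadratic programming uses a scaling that depends on a multiplier, and a multiplier that is computed from the scaling. We determine the constraint matrices for which this update, repeated at a fixed interior point, settles for all problem data. The answer depends only on the matroid of the matrix: exactly four minors, all of rank two, must be excluded. For the remaining matrices $O(n)$ updates suffice and, under compactness and nondegeneracy assumptions, the method with the settled scaling converges to a strict local minimizer. With one update per iteration and no safeguard, the method can converge to a nonoptimal point of a nondegenerate linear program with two equality constraints, from an open set of starting points.

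## 1. Introduction

We study the interior Newton method of Coleman and Liu [4] for the problem

$$
\min\ \{\,q(x)=\tfrac12x^THx+c^Tx\ :\ Ax=b,\ \ l\le x\le u\,\}. \tag{1.1}
$$

Here $H$ is symmetric, $A\in\mathbb R^{m\times n}$ has rank $m$ and columns $a_i$, and $l<u$. Bounds may be infinite. Put $g(x,w)=Hx+c+A^Tw$.

The method comes with two diagonal scalings. The first, $\tilde V(x)$, has as its $i$th entry $\tilde v_i$ the distance from $x_i$ to its nearest bound, or $1$ if $x_i$ is free. For the second, let

$$
v_i^+(x)=x_i-l_i,\qquad v_i^-(x)=u_i-x_i,
$$

where an infinite value is replaced by $\max(1,\tilde v_i)$. Thus $\tilde v_i=\min(v_i^+,v_i^-)$. The matrix $V(x,\xi)$ has $i$th entry $v_i^+$ if $\xi_i\ge0$ and $v_i^-$ otherwise.

The second scaling goes back to Coleman and Li [3]. Its advantage is that the equation $V(x,g)g=0$ includes the sign conditions for optimality, while $\tilde Vg=0$ does not. In the presence of equality constraints, however, it is circular. The scaling needs a multiplier, and the multiplier is the solution of a least squares problem weighted by the scaling. In [4] the signs are predicted from an old multiplier $w$, and the new multiplier $w'$ solves

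$$
A\,V\big(x,g(x,w)\big)\,g(x,w')=0. \tag{1.2}
$$

Coleman and Liu report that this is often much faster, but that it did not seem to converge when used at every iteration. They give no example, and they add a test that falls back on $\tilde V$.

We ask when the prediction corrects itself. Call $A$ *stable* if, for every problem (1.1) with this matrix, every strictly feasible $x$ and every initial $w$, repeated application of (1.2) reaches a fixed point. **Which matrices are stable?**

To state the answer we need some terminology from matroid theory [11]. A *minor* of $A$ is obtained by deleting and contracting columns. To contract $a_j$ is to restrict $w$ to $a_j^Tw=0$ and drop the column. A matrix of rank two has *type* $(n_1,\dots,n_s)$ if it has no zero column and its classes of parallel columns have these sizes.

Row operations and a column permutation split $A$ into indecomposable diagonal *blocks*, the connected components of its matroid. A zero column counts as a block of rank zero. Let the $\nu$ columns of $Z$ form a basis of the null space of a block. The *directions* of the block are the distinct lines spanned by the nonzero rows of $Z$. These are the normals to the bounds within the space $Ax=b$.

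**THEOREM 1.1.** *The following are equivalent.*

(a) *$A$ is stable.*

(b) *$A$ has no rank-two minor of type $(1,1,1,1,1)$, $(2,1,1,1)$, $(2,2,2)$ or $(3,2,1)$.*

(c) *Every block of $A$ satisfies one of these conditions:*

- (i) *$\nu\le2$;*
- (ii) *it has exactly $\nu+1$ directions;*
- (iii) *$\nu=3$ and, in suitable coordinates, its directions are five or all six of the forms $y_i-y_j$, $1\le i<j\le4$, on $\mathbb R^4$ modulo constants.*

*When they hold, the fixed point is reached within $\max(2n+2,76)$ updates.*

For example, a matrix with no vanishing $m\times m$ subdeterminant is stable exactly when $m\le1$ or $n-m\le2$. The $2\times k$ transportation constraints are stable, and the $3\times3$ ones are not. Case (iii) is sporadic, and contains the flow conservation constraints of the complete graph on four nodes.

The update (1.2) is an undamped Newton step for an asymmetric least squares problem of the kind introduced in [10]. Global convergence of such piecewise linear Newton iterations is known under norm conditions [6], for M-matrices and their small perturbations [9], for P-matrices of order two [2], and for scalar expectiles [7]. Examples of cycling appear in [1], [2] and [5]. Norm and sign conditions restrict the weights, whereas the weights of an interior method become arbitrarily unbalanced, in either direction. Theorem 1.1 gives a condition that is independent of the weights and is both necessary and sufficient. We know of no earlier characterization of this kind. The idea of solving for a multiplier that agrees with a sign-dependent scaling is used, with a different scaling, by Hager and Zhang [8].

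Section 2 collects basic properties of the update, and Sections 3 and 4 prove Theorem 1.1. Section 5 gives convergence results for two versions of the method without the fallback test. Section 6 proves that the failure suspected in [4] does occur. Section 7 has concluding remarks.

## 2. The Multiplier Update

In Sections 2–4 the point $x$ is fixed. We write $c$ for $\nabla q(x)$, call $g=c+A^Tw$ a *residual*, and put $d_i^\pm=v_i^\pm(x)$. As the data of (1.1) vary, $c$ is an arbitrary vector and the $d_i^\pm$ are arbitrary positive numbers.

For a positive vector $d$, let $g[d]$ be the residual minimizing $\sum d_ig_i^2$. We say that $d$ *fits* $g$ if $d_i=d_i^+$ when $g_i>0$ and $d_i=d_i^-$ when $g_i<0$. Any positive weight is allowed where $g_i=0$. A *run* is a sequence $g^k=g[d^k]$ in which $d^{k+1}$ fits $g^k$. It is *periodic* if $d^k$ is periodic, and *constant* if $g^k$ is constant. The iteration (1.2) generates a run.

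Row operations do not change the residuals, and different blocks evolve independently. Scaling a column merely rescales its residual and its two weights, which are exchanged if the factor is negative.

**LEMMA 2.1.** (i) *There is exactly one residual $\bar g$ such that $\bar g=g[d]$ for some $d$ that fits $\bar g$. The equality then holds for every such $d$.*

(ii) *The sign of $g[d]_i$, in $\{-,0,+\}$, does not depend on $d_i$.*

*Proof.* The function

$$
\Phi(w)=\tfrac12\sum_i\big(d_i^+\max(g_i,0)^2+d_i^-\min(g_i,0)^2\big)
$$

is strongly convex, and its gradient is $A\,\mathrm{diag}(d)g$ for any $d$ that fits $g$. This proves (i). If $d$ and $d'$ differ only in entry $i$, subtracting their normal equations gives

$$
g[d]_i=\Big(1+(d_i'-d_i)\,a_i^T(A\,\mathrm{diag}(d)A^T)^{-1}a_i\Big)\,g[d']_i .
$$

The factor equals $\det(A\,\mathrm{diag}(d')A^T)/\det(A\,\mathrm{diag}(d)A^T)$, which is positive. ∎

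In particular, a run with two equal consecutive residuals stays at $\bar g$.

We also use a null space form of the update. Let $z_i^T$ be the rows of a null space basis $Z$. Then $\mathrm{diag}(d^k)g^k=Zy^k$, where

$$
\sum_i r_i^k\,z_iz_i^T\,y^k=h,\qquad r_i^k=1/d_i^k,\qquad h=Z^Tc. \tag{2.1}
$$

The sign of $g_i^k$ is that of $z_i^Ty^k$, and a periodic run is constant if and only if $y^k$ is constant. Conversely, every system (2.1) with $Z$ of full column rank arises from some $A$ and $c$.

Zero rows can be dropped from (2.1). Parallel rows $z_i=\lambda_iz$ can be merged into the single row $z$ with coefficient $\sum\lambda_i^2r_i^k$. This coefficient has one fixed value when $z^Ty^{k-1}>0$ and another when $z^Ty^{k-1}<0$, so the merged system is again a run. To exclude nonconstant periodic runs, we may therefore assume that there is one row for each direction.

## 3. Convergence of the Update

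In this section we prove that (c) implies (a).

**LEMMA 3.1.** *If $A$ has one row, every periodic run is constant. This remains true when zero weights are allowed, provided some nonzero column has positive weight throughout.*

*Proof.* Ignore zero columns, and put $t_i=-c_i/a_i$ and $e_i^k=d_i^ka_i^2$. Then $\sum_ie_i^k(w^k-t_i)=0$. Suppose that the extreme values of $w^k$ satisfy $w_-<w_+$. The indices with $t_i\notin[w_-,w_+]$ have constant weights. Let $f(w)$ be the sum of their terms, a nondecreasing affine function.

At a time when $w^k=w_+$, all other terms are nonnegative, so $f(w_+)\le0$. Likewise $f(w_-)\ge0$. Hence $f$ vanishes identically, and all other terms vanish at these two times. An index with positive weight throughout would then have both $t_i=w_+$ and $t_i=w_-$, which is impossible. ∎

**LEMMA 3.2.** *If $\nu\le2$, every periodic run is constant.*

*Proof.* We may assume $h\ne0$. Then $h^Ty^k>0$ by (2.1), which fixes all signs if $\nu=1$.

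If $\nu=2$, choose coordinates with $h=(1,0)^T$, and put $t^k=y_2^k/y_1^k$. The second equation of (2.1) reads

$$
\sum_i r_i^k\,z_{i2}\,(z_{i1}+z_{i2}t^k)=0,
$$

and $g_i^k$ has the sign of $z_{i1}+z_{i2}t^k$. This is a run for a matrix with one row, with weights $r^k$. By Lemma 3.1 the signs of $g^k$ are constant. Thus $d^k$ fits $g^k$, and $g^k=\bar g$. ∎

The next lemma is a version of the result for order two in [2] that allows our treatment of zero residuals.

**LEMMA 3.3.** *A periodic run in which at most two weights vary is constant.*

*Proof.* Let the weights with $i>2$ be constant, and redefine both $d_i^+$ and $d_i^-$ to be these constants. It suffices to show that the run reaches the corresponding $\bar g$. This is immediate if $\bar g_1=\bar g_2=0$. Otherwise we may relabel and change signs so that $\bar g_2>0$ and $\bar g_1\ge0$.

We claim that $g_2^k>0$ for some even $k$ and for some odd $k$. If this fails for one parity, there is a $k$ of that parity such that either $g_2^{k+2}=0$, or both $g_2^k$ and $g_2^{k+2}$ are negative. Let $d_1=d_1^{k+2}$ and $d_2=d_2^{k+1}$. By Lemma 2.1(ii), the first two entries of $g[d]$ have the signs of $g_1^{k+1}$ and $g_2^{k+2}$. So $d$ fits $g[d]$, and $g[d]=\bar g$. This contradicts $\bar g_2>0$.

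If $\bar g_1=0$, then $g_2^k>0$ implies that $d^{k+1}$ fits $\bar g$. If $\bar g_1>0$, Lemma 2.1(ii) gives

$$
g_2^k>0\ \Longrightarrow\ g_1^{k+1}>0\ \Longrightarrow\ g_2^{k+2}>0 .
$$

By the claim, both entries are eventually positive, and again the weights fit $\bar g$. ∎

**LEMMA 3.4.** *For a block satisfying condition* (iii), *every periodic run is constant.*

*Proof.* After merging parallel rows and renaming the right-hand side, (2.1) describes a flow on four nodes:

$$
F_{ij}=r_{ij}(y_j-y_i),\qquad \sum_jF_{ij}=h_i,\qquad \sum_ih_i=0 .
$$

The coefficients $r_{ij}=r_{ji}$ are positive, except that one edge may be absent and have $r_{ij}=0$ throughout. We omit the superscript $k$. An edge on which $y_j-y_i$ keeps a strict sign has a constant coefficient. We may assume that $h\ne0$ and, after relabeling and possibly negating $y$ and $h$, that $h_1=\max|h_i|$. Normalize $y_1=0$.

*Case 1: $h_2,h_3,h_4\le0$.* If a node other than 1 minimizes $y$, its balance equation forces all its neighbors to minimize $y$. The graph remains connected when node 1 is removed, so all $y_i$ would be equal, contrary to $h\ne0$. Hence $y_2,y_3,y_4>0$, and the edges at node 1 have constant coefficients.

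Eliminating node 1 leaves a system on three nodes with a constant right-hand side and the positive coefficients

$$
r_{ij}+\frac{r_{1i}r_{1j}}{r_{12}+r_{13}+r_{14}} .
$$

This is a run with $\nu=2$, so Lemma 3.2 applies.

*Case 2: one of $h_2,h_3,h_4$ is positive, say $h_2$.* Put $\eta_3=-h_3$ and $\eta_4=-h_4$. The choice of $h_1$ gives $\eta_3,\eta_4\ge h_2$. The balance equations are

$$
\begin{aligned}
F_{12}+F_{13}+F_{14}&=\eta_3+\eta_4-h_2, & F_{23}+F_{24}-F_{12}&=h_2,\\
F_{13}+F_{23}-F_{34}&=\eta_3, & F_{14}+F_{24}+F_{34}&=\eta_4 .
\end{aligned} \tag{3.1}
$$

First we show that $y_3>0$. Otherwise let $U=\{j:y_j<0\}\cup\{3\}$. Every edge leaving $U$ carries nonnegative flow, while $\sum_{j\in U}h_j\le h_2+h_3\le0$. Hence $U=\{2,3\}$ and these edges carry no flow. They connect all four nodes, so all $y_i$ are equal, a contradiction. Similarly $y_4>0$. Thus $r_{13}$ and $r_{14}$ are constant. Also $y_2<\max(y_3,y_4)$, because $h_2>0$.

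Suppose that $y_3\le y_2$ at some time. Then $0<y_3\le y_2<y_4$, and (3.1) gives $F_{13}\ge\eta_3$, $F_{24}\ge h_2$ and $F_{14}\le\eta_4-h_2$. So $r_{13}>0$, and the constant $t=\eta_3/r_{13}$ is at most $y_3$ and satisfies

$$
r_{13}t=\eta_3,\qquad r_{14}t\le\eta_4-h_2. \tag{3.2}
$$

In particular $\eta_3r_{14}<\eta_4r_{13}$. If $y_4\le y_2$ at some time, the opposite strict inequality follows by symmetry. So at most one of these two events ever occurs.

By Lemma 3.3 we may assume that at least three coefficients vary. Up to symmetry, they must then be $r_{12}$, $r_{23}$ and $r_{34}$. These three are therefore positive, (3.2) holds, $y_2<y_4$ at all times, and $r_{24}$ is constant.

Since $r_{34}$ varies, there is a time with $y_4\le y_3$. At every such time $F_{23}>0\ge F_{34}$, so $F_{13}<\eta_3$ and $y_4\le y_3<t$. Then $F_{14}\le\eta_4-h_2$, and (3.1) gives $F_{12}>0$ and $F_{24}\ge h_2$. Hence $y_2>0$ at such times, and

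$$
r_{24}t>h_2 .
$$

Since $r_{12}$ varies, there is also a time with $y_2\le0$. By the previous paragraph, $y_3<y_4$ at that time. The equation for node 2 gives $r_{24}y_4\le F_{24}\le h_2$, so $y_3<y_4<t$. By (3.2),

$$
F_{12}+F_{13}+F_{14}<\eta_3+\eta_4-h_2,
$$

contrary to (3.1). ∎

*Proof that* (c) *implies* (a). A block satisfying (ii) reduces, after merging parallel rows of $Z$, to a matrix with one row. Lemmas 3.1, 3.2 and 3.4 therefore show that in every block all periodic runs are constant.

Under (1.2) the sign vector of a residual determines the next residual. From the first update on, a block has at most $2n+1$ sign vectors in cases (i) and (ii), since its signs are determined by the position of one scalar among at most $n$ breakpoints. In case (iii) it has at most 75, the number of weak orders of four nodes. Once a sign vector repeats, the run is periodic from the step after its first occurrence, and hence equal to $\bar g$. This proves (a) and the bound on the number of updates. ∎

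## 4. The Excluded Minors

One construction handles all four minors. In it, $d_i^+=d_i^-$ for all but four indices, numbered $1,\dots,4$. A residual is in *state* $i$ if $g_i<0$ and the other three of $g_1,\dots,g_4$ are positive.

**LEMMA 4.1.** *Suppose $A$ has one of the minors in* (b). *After renumbering and negating suitable columns, there are such weights and a vector $c$ for which the update moves through the states*

$$
3\to2\to4\to1\to3. \tag{4.1}
$$

*For the type $(3,2,1)$ we can also arrange that the weights $\min(d_i^+,d_i^-)$ produce state 4.*

*Proof.* First let $A$ be the minor itself. After a change of coordinates, column scaling and a choice of $c$, four of the residuals are

$$
g_1=w_1,\qquad g_2=w_2,\qquad g_3=1-w_1+\sigma w_2,\qquad g_4=1+\sigma'w_1-w_2,
$$

and the others are as follows.

| Type | Parameters | Other residuals |
|---|---|---|
| $(1,1,1,1,1)$ or $(2,1,1,1)$ | $\sigma,\sigma'>0$ | $2-w_1-w_2$ |
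| $(2,2,2)$ | $\sigma=\sigma'=1$ | $2-w_1,\quad 2-w_2$ |
| $(3,2,1)$ | $\sigma=\sigma'=1$ | $6-w_1,\quad 2+w_1-w_2$ |

For the last two rows, this holds because any three distinct lines through the origin of the plane can be mapped to any other three. For the first row, order the lines spanned by the columns cyclically. Take as column 5 any column for type $(1,1,1,1,1)$, and the column opposite the doubled line for type $(2,1,1,1)$. Take its two neighbors as the coordinate vectors, scaled so that $a_5=-(1,1)^T$. Each of the two remaining columns then has entries of opposite signs.

Give the residuals in the table weight 1, and let $\pi(w)$ be half the sum of their squares. In every case the minimizers of $\pi$ on the two axes are $(0,2)$ and $(2,0)$. Set

$$
d_1^+=d_2^+=d_3^-=d_4^-=1/\epsilon,\qquad d_1^-=d_2^-=d_3^+=d_4^+=\epsilon .
$$

We compute the next residual as $\epsilon\to0$.

From state 3, the indices $1,2,3$ have the large weight. Minimizing $g_1^2+g_2^2+g_3^2$ gives

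$$
(g_1,g_2,g_3)\to\frac{(1,-\sigma,1)}{2+\sigma^2},
$$

and $g_4=1+\sigma'g_1-g_2>0$. This is state 2. Symmetrically, state 4 leads to state 1.

From state 2, only index 1 has the large weight. Thus $w\to(0,2)$ and

$$
(g_2,g_3,g_4)\to(2,\ 1+2\sigma,\ -1).
$$

It remains to find the sign of $g_1$. In the first row of the table, subtracting the two normal equations gives

$$
g_1/\epsilon^2=g_2+(1+\sigma)g_3-(1+\sigma')g_4>0 .
$$

In the other rows, $g_1/\epsilon\to-\partial_1\pi(0,2)$, which is 2 or 6. So we reach state 4.

By symmetry, state 1 leads to state 3 in the first two rows. In the last row, $w\to(2,0)$, $(g_1,g_3,g_4)\to(2,-1,3)$ and $g_2/\epsilon\to-\partial_2\pi(2,0)=4$, so the same holds. In that row the minimal weights give $w\to(6,8)$ and $(g_1,\dots,g_4)\to(6,8,3,-1)$, which is state 4.

Fix a sufficiently small $\epsilon$, and restore the removed columns one at a time, each with $c_j=0$. Give a deleted column a small weight $d_j^+=d_j^-$, and a contracted column a large one. As this weight tends to $0$ or $\infty$, respectively, the least squares residuals on the other indices tend to those of the minor. Only finitely many strict inequalities are required, so they persist. ∎

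Thus (a) implies (b). The next lemma completes the proof of Theorem 1.1.

**LEMMA 4.2.** *Condition* (b) *implies condition* (c).

*Proof.* Consider a block with $\nu\ge3$ and at least $\nu+2$ directions. Let $N$ be the matroid of its directions. It is the simplification of the dual of the block, so it is simple and connected. The dual of any restriction of $N$ is a minor of $A$.

There is a circuit $C$ of $N$ with at least four elements. Indeed, take independent elements $e,f,f'$. By connectivity, each of the pairs $\{e,f\}$ and $\{e,f'\}$ lies on a circuit. If both circuits are triangles, their four elements other than $e$ form a circuit.

Since $|C|\le\nu+1$, there are elements outside $C$. Let $e$ be any of them, and let $C'$ be a circuit that contains $e$ and meets $C$. The set $C'\setminus C$ is a union of circuits of $N/C$. Let $P$ be one that contains $e$, and put $X=C\cup P$. The restriction $N|X$ has nullity two. Since $P$ is independent in $N$, it lies on a circuit of $N|X$ that meets $C$. Hence $N|X$ is connected.

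The dual of $N|X$ therefore has rank two, no loops, at least three parallel classes and at least five elements. The complements of its classes are the circuits of $N|X$, so each complement has at least three elements.

If there are four or more classes, we obtain a minor of type $(1,1,1,1,1)$ or $(2,1,1,1)$. If there are three, with sizes $n_1\ge n_2\ge n_3$, then $n_2\ge2$. Excluding $(2,2,2)$ and $(3,2,1)$ leaves only the type $(2,2,1)$. It follows that $|C|=4$, that $X=C\cup\{e\}$, and that $e$ forms triangles with two complementary pairs of $C$.

As $e$ was arbitrary, $\nu=3$. Scale the vectors of $C$ so that $z_1+z_2+z_3+z_4=0$. Every other direction is then one of

$$
z_1+z_2,\qquad z_2+z_3,\qquad z_1+z_3 .
$$

If all three occur, then together with $z_1$ and $z_2$ they form five vectors of rank three with exactly one dependent triple. The dual has type $(2,1,1,1)$, which is excluded. After relabeling, we may assume that $z_1+z_3$ is absent. Identifying $z_1,z_2,z_3$ with $y_1-y_2$, $y_2-y_3$, $y_3-y_4$ gives (iii). ∎

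## 5. Convergence of the Algorithms

We now let $x$ move, and $c$ is again the vector in (1.1). We first recall the step of [4]. Given a strictly feasible $x^k$ and a positive diagonal matrix $D^k$, let $w^k$ solve $A(D^k)^2g(x^k,w^k)=0$. Put $g^k=g(x^k,w^k)$ and

$$
\psi^k(s)=s^Tg^k+\tfrac12s^T\big(H+(D^k)^{-2}\mathrm{diag}(|g^k|)\big)s .
$$

Let $p^k$ minimize $\psi^k$ subject to $Ap=0$ and $\|(D^k)^{-1}p\|\le\Delta^k$. Let $p_g^k$ minimize it over the multiples of $(D^k)^2g^k$ in the same region. With $\beta^k$ and $\beta_g^k$ the step lengths to the boundary along these vectors, set

$$
\alpha^k=\min(1,\rho^k\beta^k),\qquad \alpha_g^k=\min(\tau_2,\rho_g^k\beta_g^k).
$$

Take $s^k=\alpha^kp^k$ if $\psi^k(\alpha^kp^k)\le\tau\psi^k(\alpha_g^kp_g^k)$, and $s^k=\alpha_g^kp_g^k$ otherwise. Then $x^{k+1}=x^k+s^k$.

The constants $\tau,\tau_1,\tau_2\in(0,1)$ and $0<\Delta_l<\Delta_u$ are fixed. Our results hold for all choices of $\Delta^k\in[\Delta_l,\Delta_u]$ and $\rho^k,\rho_g^k\in[\tau_1,1)$. We consider two ways to choose $D^k$, neither with a fallback test.

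**Algorithm Settled.** At $x^k$, repeat (1.2), starting from $w^{k-1}$, until it reaches its fixed point $w^k$. Use $(D^k)^2=V(x^k,g^k)$. The multiplier $w^{-1}$ is arbitrary.

**Algorithm Lagged.** Use $(D^0)^2=\tilde V(x^0)$ and $(D^k)^2=V(x^k,g(x^k,w^{k-1}))$ for $k\ge1$.

The second is Algorithm Interior-Newton$_2$ of [4] with its tests removed.

An index $i$ is *active* at $x$ if $\tilde v_i(x)=0$. We use the assumptions of [4] in the following form.

**(AS1)** The set $\mathcal L$ of feasible points with $q(x)\le q(x^0)$ is compact.

**(AS2)** $A\tilde V(x)A^T$ is nonsingular on $\mathcal L$.

**(AS3)** If $x\in\mathcal L$ and $\tilde V(x)g(x,w)=0$, then $g_i(x,w)\ne0$ for every active $i$.

Let $\mathcal N(x)$ consist of the vectors in $\ker A$ that vanish on the active indices. By (AS2), the function $\Phi$ is strongly convex at every point of $\mathcal L$. So $\bar g(x)$ is defined at boundary points too, and Lemma 2.1(i) holds there for weights chosen from $v_i^\pm(x)$.

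Both algorithms satisfy $q(x^{k+1})-q(x^k)\le\psi^k(s^k)\le0$ and $(D^k)^2\succeq\tilde V(x^k)$. Under (AS1) and (AS2), the sequences $x^k$, $D^k$, $w^k$ and

$$
M^k=D^kHD^k+\mathrm{diag}(|g^k|)
$$

are therefore bounded, and $\psi^k(s^k)\to0$. The choice of $s^k$ gives $\psi^k(s^k)\le\tau\min\{\psi^k(\alpha^kp^k),\psi^k(\alpha_g^kp_g^k)\}$. Both directions satisfy $p^Tg^k\le0$, so $\psi^k(\alpha p)\le\alpha^2\psi^k(p)\le0$ for $0\le\alpha\le1$. Consequently

$$
(\alpha^k)^2\psi^k(p^k)\to0,\qquad(\alpha_g^k)^2\psi^k(p_g^k)\to0. \tag{5.1}
$$

Minimizing along the scaled gradient also gives, for a constant $C>0$,

$$
\psi^k(p^k)\le\psi^k(p_g^k)\le-\tfrac12\|D^kg^k\|\min\big(\Delta_l,\|D^kg^k\|/C\big). \tag{5.2}
$$

The next two lemmas apply to both algorithms under (AS1)–(AS3). The first adapts the arguments of [4, Lemmas 3.4, 3.9 and 3.11].

**LEMMA 5.1.** *If $(x^k,D^k,g^k)\to(x^*,D,g)$ along a subsequence and $Dg=0$, then $H$ is positive definite on $\mathcal N(x^*)$. Moreover, $s^k\to0$ along the whole sequence.*

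*Proof.* Work along the subsequence. Since $D^2\succeq\tilde V(x^*)$, we have $\tilde V(x^*)g=0$. For active $i$, (AS3) gives $g_i\ne0$, so $D_{ii}=0$ and eventually $(D_{ii}^k)^2=\tilde v_i(x^k)$.

The optimality conditions for $e^k=(D^k)^{-1}p^k$ are

$$
(M^k+\lambda^kI)e^k+D^kg^k+D^kA^T\omega^k=0,\qquad AD^ke^k=0,\qquad\lambda^k\ge0 .
$$

Multiplying the first equation by $AD^k$ shows that $\omega^k$ is bounded. Its $i$th row gives

$$
(|g_i^k|+\lambda^k)\,p_i^k=-(D_{ii}^k)^2\,(Hp^k+g^k+A^T\omega^k)_i .
$$

Thus $p_i^k=O(\tilde v_i(x^k))$ for active $i$, and $\alpha^k$ is bounded away from zero. By (5.1), $\psi^k(p^k)\to0$.

Since $AD$ has full row rank, $\ker AD^k$ converges to $\ker AD$. Hence $M=\lim M^k$ is positive semidefinite on $\ker AD$. On that space,

$$
e^TMe=(De)^TH(De)+\sum_{i\ \mathrm{active}}|g_i|e_i^2, \tag{5.3}
$$

where $De$ ranges over $\mathcal N(x^*)$ and the active entries of $e$ are free. So $H$ is positive semidefinite on $\mathcal N(x^*)$.

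If it is not definite, there is a nonzero $p\in\mathcal N(x^*)$ with $Hp\perp\mathcal N(x^*)$. Along $x^*+tp$ the objective is constant, and some multiplier makes $g_i$ vanish for every $i$ inactive at $x^*$. By (AS1), one of these indices becomes active at the last feasible point of the ray. This contradicts (AS3), and proves the first assertion.

By (5.3), $M^k$ is now uniformly positive definite on $\ker AD^k$ for large $k$. Since $D^kg^k\to0$ and $\psi^k(s^k)\le0$, we get $s^k\to0$ along the subsequence. Along a convergent subsequence with $Dg\ne0$, (5.1) and (5.2) force $\alpha^k,\alpha_g^k\to0$, so again $s^k\to0$. Compactness gives the second assertion. ∎

**LEMMA 5.2.** *Suppose that along a subsequence $x^k\to x^*$, and $(D_{ii}^k)^2=V(x^k,g^k)_{ii}$ for every $i$ active at $x^*$. Then $x^*$ is a strict local minimizer and the whole sequence converges to it.*

*Proof.* Refine the subsequence so that $D^k\to D$ and $g^k\to g$. If $Dg\ne0$, then $p_g^k=-t_k(D^k)^2g^k$ with $t_k\ge0$ bounded. For active $i$, the bound toward which $p_g^k$ moves $x_i$ is either infinite or at distance $(D_{ii}^k)^2$. The other variables stay away from their bounds. So $\alpha_g^k$ is bounded away from zero, contradicting (5.1) and (5.2).

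Hence $Dg=0$, and $g_i=0$ for inactive $i$. For active $i$ we have $g_i\ne0$ and $V(x^*,g)_{ii}=0$. That is, $x_i^*=l_i$ if $g_i>0$, and $x_i^*=u_i$ if $g_i<0$. Together with Lemma 5.1, these are the second-order sufficient conditions.

All limit points have the same objective value, so the strict local minimizer $x^*$ is an isolated limit point. Since $s^k\to0$, the sequence converges to it. ∎

We record when the assumptions hold for a linear program with finite bounds. Condition (AS1) is automatic. Condition (AS2) holds on the whole feasible set unless $b$ lies in a finite union of proper affine subspaces. Unless $c$ lies in a finite union of proper subspaces,

$$
\text{no vector } c+A^Tw \text{ has more than } m \text{ zero entries}, \tag{5.4}
$$

and (5.4) together with (AS2) implies (AS3).

**THEOREM 5.3.** *If $A$ is stable and* (AS1)–(AS3) *hold, Algorithm Settled is well defined and converges to a strict local minimizer. If $A$ is not stable, there are a linear program with matrix $A$ satisfying* (AS1)–(AS3) *and a start $(x^0,w^{-1})$ for which its first iteration never ends.*

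*Proof.* The first statement follows from Lemma 5.2. For the second, take the data of Lemma 4.1, with $w^{-1}$ on the cycle. The cycle survives small perturbations of $c$ and of $x^0$, with $b=Ax^0$, and these secure the assumptions. ∎

Call $x\in\mathcal L$ *untied* if $\bar g_i(x)\ne0$ for every active $i$. At a first-order point this is ordinary strict complementarity.

**THEOREM 5.4.** *Suppose that every block of $A$ has rank at most one and that* (AS1)–(AS3) *hold. If Algorithm Lagged has an untied limit point $x^*$, then it converges to $x^*$, and $x^*$ is a strict local minimizer.*

*Proof.* Put $J=2^n+1$. Since $s^k\to0$, there is a subsequence along which

$$
(x^{k+j},D^{k+j},g^{k+j})\to(x^*,D_j,g_j),\qquad 0\le j\le J .
$$

The prediction $g(x^{k+j},w^{k+j-1})$ tends to $g_{j-1}$. So the $g_j$ form a segment of a run at $x^*$, with weights $D_j^2$ chosen from $v_i^\pm(x^*)$.

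Two of $D_1,\dots,D_J$ coincide, and the segment between them extends to a periodic run. By (AS2), each block of rank one has a column whose two weights are positive. Lemma 3.1 shows that this periodic run is constant. Hence $g_{J-1}=g_J=\bar g(x^*)$.

As $x^*$ is untied, the predicted and actual signs at iteration $k+J$ eventually agree on all active indices. Lemma 5.2 applies. ∎

## 6. Convergence to a Nonoptimal Point

Among classes of matrices closed under repeating a column, the class in Theorem 5.4 cannot be enlarged.

**THEOREM 6.1.** *Suppose that $A_0$ has a block of rank at least two. By appending seven copies of suitable columns of $A_0$ one obtains a matrix $A$ with the following property. For any given algorithm parameters, there is a linear program with matrix $A$ and finite bounds, satisfying* (AS1)–(AS3), *on which Algorithm Lagged converges to an untied, nonoptimal point from every start in a nonempty relatively open set of strictly feasible points.*

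*Proof.* The block has a circuit with at least three elements, and hence a minor of type $(1,1,1)$. Appending three copies produces a minor of type $(3,2,1)$. Take the data of Lemma 4.1. The column negations there amount to substitutions $x_i\to-x_i$, which do not affect the argument below.

For $i=1,\dots,4$, append a copy $i'$ of column $i$, with

$$
c_{i'}=c_i,\qquad d_{i'}^+=0,\qquad d_{i'}^-=\delta .
$$

Include in the definition of a state that each $g_{i'}$ has the sign of $g_i$. For small $\delta>0$, the cycle (4.1) persists and the minimal weights still produce state 4. These weights are realized at $\bar x=0$ by the bounds $l=-d^+$ and $u=d^-$. Exactly the four indices $i'$ are active at $\bar x$.

Perturb the inactive coordinates of $\bar x$ slightly, with $b=A\bar x$, so that (AS2) holds. Then perturb $c$ so that (5.4) holds and so that, for each of the $2^n$ choices of weights at $\bar x$, the least squares residual has $g_{i'}\ne0$ for all four $i'$. This is possible because the coefficient of $c_{i'}$ in $g_{i'}$ is

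$$
1-d_{i'}\,a_{i'}^T(A\,\mathrm{diag}(d)A^T)^{-1}a_{i'},
$$

which is positive since the inactive columns span $\mathbb R^m$.

Take the perturbations small, and let $\mathcal U$ be a small closed ball about $\bar x$ in the feasible set. By continuity, at every point of $\mathcal U$ the scaling $\tilde V$ produces state 4 and the transitions (4.1) hold, whichever of their two weights the indices other than $i,i'$ receive. Every point of $\mathcal U$ is untied. None is optimal, by (5.4), because more than $m$ variables are inactive.

Since $H=0$, the prediction at iteration $k$ is exactly $g^{k-1}$. So the algorithm follows (4.1) as long as it remains in $\mathcal U$. Define

$$
\ell(x)=x_{1'}+x_{2'}+x_{3'}+x_{4'},
$$

which is nonnegative on the feasible set and zero at $\bar x$.

Suppose that $g^{k-1}$ is in state $i$. Then index $i'$ receives a weight close to $\delta$, while the other three copies receive weights close to zero. But $g^k$ is in a different state, so $g_{i'}^k$ is positive and bounded away from zero. After shrinking $\mathcal U$, the norm $\|D^kg^k\|$ is bounded above and away from zero, and the unit vector $f^k=-D^kg^k/\|D^kg^k\|$ satisfies

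$$
\ell(D^kf^k)\le-\epsilon_0\qquad(k\ge1) \tag{6.1}
$$

for a constant $\epsilon_0>0$.

Assume for the moment that $\Delta_u$ is small. Let $p$ be $p^k$ or $p_g^k$, and put $e=(D^k)^{-1}p/\Delta^k$, so that $\|e\|\le1$. From

$$
p^Tg^k\le\psi^k(p)\le\psi^k(\Delta^kD^kf^k)\le-\Delta^k\|D^kg^k\|+O\big((\Delta^k)^2\big)
$$

we get $e^Tf^k\ge1-O(\Delta_u)$, and hence $\|e-f^k\|=O(\sqrt{\Delta_u})$. Together with (6.1) this gives $\ell(s^k)\le-\epsilon_1\|s^k\|$ for $k\ge1$, where $\epsilon_1>0$ does not depend on the small $\Delta_u$. Therefore, as long as $x^0,\dots,x^K\in\mathcal U$,

$$
\sum_{k=1}^K\|s^k\|\le\ell(x^1)/\epsilon_1 .
$$

Also $\|s^0\|=O(\Delta_u)$. If $\Delta_u$ and $\|x^0-\bar x\|$ are small enough, induction shows that the iterates never leave $\mathcal U$. Their path has finite length, so they converge to a point of $\mathcal U$. Strictly feasible starts near $\bar x$ exist because the inactive columns span $\mathbb R^m$.

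Finally, multiply $b$, $l$ and $u$ by $\mu>0$. Under $x\to\mu x$ and $s\to\mu s$, both $D^2$ and $\psi$ are multiplied by $\mu$, while $w$ and $g$ are unchanged. A run on the scaled problem therefore corresponds to a run on the original one with radii $\Delta^k/\sqrt\mu$. A large $\mu$ accommodates any given $\Delta_u$. ∎

Taking for $A_0$ the flow conservation constraints of a triangle, we obtain a minimum cost flow problem with two independent equality constraints and ten arcs on which Algorithm Lagged fails. By Theorem 5.4, under (AS1)–(AS3) no failure at an untied point is possible with one equality constraint.

## 7. Concluding Remarks

Whether the update (1.2) always settles is a combinatorial property of the constraints. Either it settles within $O(n)$ steps for all data, or it has a cycle of period four for some data. The size of the entries and the conditioning of $A$ play no role in this alternative. The cycles also account for a real failure of the method: the safeguard in [4] cannot be dropped, even for small nondegenerate linear programs.

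Our results for Algorithm Lagged are less complete than those for Algorithm Settled. Theorems 5.4 and 6.1 give an exact answer for untied limit points and for classes of matrices closed under repeating columns. We have not determined whether the untied hypothesis can be removed from Theorem 5.4. Nor have we classified the individual matrices on which Algorithm Lagged can fail, since a cycle of the update need not block every step.
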